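# Greedy Rounding for Labeling Hierarchical Taxonomies

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *multicut packing problem* on trees, each of $k$ families of node pairs must be separated by its own set of edges, and no edge should belong to too many of these sets. Rabani, Schulman and Swamy gave an $O(\log^2 k)$-approximation algorithm for this problem, and hence for *taxonomy labeling* with $k$ attributes, by a multiscale rounding of a linear program.

We give a short proof of their theorem that also improves the bound. The rounding is a single pass down the tree, following the greedy rule of Dietz and Sleator for emptying cups, and its analysis iterates one inequality between averages. It turns a fractional packing of load $z$ into an integral packing of load at most $2+2zH_k$, where $H_k$ is the $k$-th harmonic number. This yields a deterministic $(2H_k+2)$-approximation algorithm for both problems on trees. We also show that the leading constant is the best possible relative to this linear program.

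## 1 Introduction

**Problem definition and motivation.** Suppose that the entries of a directory, or the species of an evolutionary tree, are described by $k$ attributes, and that only some of the attribute values are known. The *taxonomy labeling problem* asks us to supply the missing values so that every node differs from its parent in few attributes. For each attribute, the edges on which its value changes must separate all nodes whose known values conflict. This leads to the more general *multicut packing problem*, in which we choose $k$ multicuts so that no edge is used by many of them.

Both problems are due to Rabani, Schulman and Swamy [7]. Their main theorem [7, Theorem 4.1] says that on a tree $T$ one can compute in polynomial time a packing of cost

$$O(\log h+z^*\log^2 h),\qquad h=\min\{8k,\ 2\,\mathsf{diam}(T)\},$$

where $z^*$ is the optimum of the natural LP relaxation. Their proof treats distant pairs separately, replaces each remaining pair by an ancestor–descendant pair, and covers $T$ by overlapping shallow subtrees. It then cuts paths into dyadic segments. One logarithm is lost in selecting a heavy segment, and another in adding up the loads from all scales.

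**Our results.** We prove this theorem, with $\log h$ in place of $\log^2 h$, without modifying the instance or decomposing the tree (Section 4). Walking down from the root, we record for each multicut the LP weight that it has accumulated since its last edge. Each edge is given to the $p$ multicuts that have accumulated the most. The load is then at most $p$ by construction. It only remains to check that $p=O(1+z^*\log h)$ keeps all accumulated weights below $\frac12$, which takes a few lines.

The resulting $O(\log k)$ ratio on trees matches the $\Omega(\log k)$ integrality gap proved in [7]. Section 5, which is not needed for the main theorem, identifies the gap of the multicut packing LP on trees as $(2+o(1))\ln k$. We do not revisit the separate results of [7] on label extension and on general graphs.

**Related work.** The closest work is [7], which contains the only earlier proof of the theorem that we know of. The reduction in Section 2 and the LP in Section 3 are taken from there. That paper also obtains $O(\log k)$ in two special cases, where the lower endpoints of the pairs lie at a common depth or at depths that are powers of two. Barman and Chawla [2] give a constant-factor approximation for packing *multiway* cuts in arbitrary graphs. There all terminals of an instance must be separated from one another, so the result covers neither general multicuts nor attributes for which several nodes share a prescribed value.

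Our rounding rule comes from the *cup flushing game* of Dietz and Sleator [4]. In each round an adversary distributes one unit of water among $k$ cups, and a player empties one cup. Dietz and Sleator showed that emptying the fullest cup keeps all levels at $O(\log k)$. The idea of analyzing such games through the average level of the $m$ fullest cups, for all $m$ at once, is also not ours: see [4], Adler et al. [1] and Kuszmaul [6]. Bender, Farach-Colton and Kuszmaul [3] discuss the version in which $p$ cups are emptied per round, and give a potential-function analysis of the greedy rule.

What we add is the observation that this game rounds the LP. The player never looks ahead, so all root-to-leaf paths through an edge agree on the move made there, and the game can be played on all of them at once. We arrange the averaging argument so that it gives the dependence on $k$ and on the depth together. No result about cup games is assumed.

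## 2 Problem definition and preliminaries

Throughout, $T=(V,E)$ is a tree with at least one edge, and $P_{st}$ is the set of edges on the path from $s$ to $t$. Once $T$ is rooted, $d(v)$ is the number of edges between $v$ and the root. We write $H_j=1+\frac12+\dots+\frac1j$, and $\log$ is to base 2.

**The Taxonomy Labeling Problem.** For $i=1,\dots,k$, attribute $i$ takes values in a nonempty finite set $\Sigma_i$, and the input prescribes its value at some of the nodes. A solution gives every attribute a value at every node, respecting the prescribed values. Its cost is the largest number of attributes on which two adjacent nodes disagree.

**The Multicut Packing Problem.** The input consists of $T$ and sets $M=(M_1,\dots,M_k)$ of pairs of distinct nodes. A *packing* is a tuple $F=(F_1,\dots,F_k)$ of edge sets such that $F_i$ meets $P_{st}$ for every $(s,t)\in M_i$. The *load* of an edge $e$ is $|\{i:e\in F_i\}|$, and the cost of $F$ is the largest load.

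Given a labeling instance, let $M_i$ consist of the pairs of nodes that have different prescribed values of attribute $i$.

**Lemma 2.1** ([7]). *Labelings and packings for $(T,M)$ can be converted into each other in polynomial time without increasing the cost.*

*Proof.* Given a labeling, let $F_i$ be the set of edges on which attribute $i$ changes. The attribute must change somewhere on $P_{st}$ for each $(s,t)\in M_i$, so $F$ is a packing of the same cost.

Given a packing, each component of $T-F_i$ contains at most one prescribed value of attribute $i$. Assign that value to the whole component, using any fixed value if none is prescribed. Attribute $i$ then changes only on edges of $F_i$. ∎

## 3 The LP relaxation

Replacing the indicator of $e\in F_i$ by a nonnegative variable $x_e^i$ gives the following linear program of polynomial size.

$$
\begin{aligned}
\min\quad & z &&\text{(MC-P)}\\
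\text{s.t.}\quad & \sum_{e\in P_{st}}x_e^i\ge 1 &&\forall i,\ (s,t)\in M_i\\
& \sum_{i=1}^k x_e^i\le z &&\forall e\in E\\
& x_e^i\ge 0 &&\forall i,\ e\in E.
\end{aligned}
$$

Let $z^*$ be its optimum, and write $x_e$ for the vector $(x_e^1,\dots,x_e^k)$. If some $M_i$ is nonempty, every packing costs at least $\max\{1,z^*\}$. Following [7], we measure the integrality gap against this lower bound.

## 4 An $O(\log k)$-approximation algorithm

**The Algorithm.** Compute an optimal solution $(x,z^*)$ of (MC-P). Root $T$ at any node $r$, and put

$$g=\min\{k,\ \mathsf{diam}(T)\},\qquad p=\lfloor 2z^*H_g\rfloor+2 .$$

Start with all $F_i$ empty. We compute a nonnegative vector $w_v=(w_v^1,\dots,w_v^k)$ for every node $v$, beginning with $w_r=0$. Process the edges from the root downwards. For an edge $e$ from a parent $u$ to its child $v$, do the following.

1. Select the $p$ largest coordinates of $w_u+x_e$, breaking ties arbitrarily. If $p\ge k$, select all of them.
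2. Add $e$ to $F_i$ for every selected coordinate $i$. Let $w_v$ be $w_u+x_e$ with the selected coordinates reset to $0$.

**Theorem 4.1.** *For every multicut packing instance $(T,M)$ on a tree, the algorithm returns, in deterministic polynomial time, a packing of cost at most $2+2z^*H_g$. In particular, the cost is at most $2+2z^*\log h$, where $h=\min\{8k,\ 2\,\mathsf{diam}(T)\}$.*

*Proof.* **Solution cost.** Each edge is added to at most $p\le 2+2z^*H_g$ sets, and $H_g\le\log(2g)\le\log h$. Besides solving the LP, the algorithm only adds and sorts $k$ numbers per edge.

**Feasibility.** Let $W=\max_{v,i}w_v^i$. It suffices to prove that $W<\frac12$. Indeed, suppose that $(s,t)\in M_i$ and $F_i$ misses $P_{st}$. Then coordinate $i$ is never reset on the way from the least common ancestor of $s$ and $t$ down to either of them. Hence

$$2W\ \ge\ w_s^i+w_t^i\ \ge\ \sum_{e\in P_{st}}x_e^i\ \ge\ 1 .$$

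For a nonnegative vector $y$, list its coordinates in nonincreasing order and continue the list with zeros. Let $a_m(y)$ be the average of the first $m$ terms. For every edge $e$ from a parent $u$ to a child $v$, and every $m\ge1$,

$$a_m(w_v)\ \le\ a_{m+p}(w_u+x_e)\ \le\ a_{m+p}(w_u)+\frac{z^*}{m+p}.\tag{1}$$

The first inequality holds because the list of $w_v$ is the list of $w_u+x_e$ with its $p$ largest terms deleted. The second holds because adding $x_e$ raises the sum of any set of coordinates by at most $z^*$.

Now choose a node $v$ with $a_1(w_v)=W$. Let $\ell=\min\{k,d(v)\}\le g$, and let $u$ be the ancestor $\ell$ edges above $v$. Applying (1) along these edges from $v$ upwards, with $m=1,\ 1+p,\ 1+2p,\dots$, gives

$$W\ \le\ a_{1+\ell p}(w_u)+\sum_{j=1}^{\ell}\frac{z^*}{1+jp}\ \le\ \frac Wp+\frac{z^*H_g}{p}.$$

To justify the bound on the first term, note that either $u=r$ and the term is $0$, or $\ell=k$ and it is at most $kW/(1+kp)\le W/p$. Rearranging, $W\le z^*H_g/(p-1)$. This is less than $\frac12$ by the choice of $p$. ∎

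Since $h\ge2$, the cost is in particular $O(\log h+z^*\log^2h)$, which is the statement of [7, Theorem 4.1].

**Corollary 4.1.** *Multicut packing on trees and taxonomy labeling have deterministic polynomial-time $(2H_k+2)$-approximation algorithms.*

*Proof.* If every $M_i$ is empty, return empty sets. Otherwise the optimum is at least $\max\{1,z^*\}$, and Theorem 4.1 gives a packing of cost at most $(2H_k+2)\max\{1,z^*\}$. Lemma 2.1 transfers the guarantee to taxonomy labeling. ∎

**Extensions and refinements.** Suppose that each edge $e$ has a positive integer capacity $c_e$, and that the objective is the larger of $1$ and $\max_e|\{i:e\in F_i\}|/c_e$. The subdivision argument of [7] gives the same ratio for this problem. Solve (MC-P) with the load constraints $\sum_ix_e^i\le zc_e$, and let $z^*$ be the optimum. Put every edge with $c_e\ge k$ into all the $F_i$, and delete it along with the pairs it separates. Replace each remaining edge $e$ by a path of $c_e$ edges, each carrying $x_e/c_e$.

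In each component this is a feasible solution of (MC-P) of value $z^*$, and the proof of Theorem 4.1 used only feasibility. Round it, and put $e$ into $F_i$ whenever one of its pieces is in $F_i$. The load of $e$ is then at most $c_e(2+2z^*H_k)$.

## 5 A matching integrality gap

The factor 2 in Theorem 4.1 arises because a path can have two descending halves. To see that it is needed, we glue together copies of the tree used in [7, Section 6] and place the endpoints of each pair in different copies.

**Theorem 5.1.** *Over all tree instances with $k$ sets of pairs, the supremum of the ratio between the optimal cost of a packing and $\max\{1,z^*\}$ is $(2+o(1))\ln k$ as $k\to\infty$.*

*Proof.* Theorem 4.1 gives the upper bound. For the lower bound, take $k$ large, and put $c=\lceil2\ln k\rceil$ and $q=\lfloor k/c\rfloor$.

Every node $v$ other than the root $r$ carries a set $B_v$ of indices. The root has $k+1$ children, each carrying $\{1,\dots,cq\}$, and we call their subtrees *branches*. A node with $|B_v|=jc$ and $j\ge2$ has one child for each subset of $B_v$ of size $(j-1)c$. Nodes with $|B_v|=c$ are leaves. Let $M_i$ consist of all pairs of leaves $s,t$ in different branches with $i\in B_s\cap B_t$.

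On the edge $e$ above a node $v$ with $|B_v|=jc$, set $x_e^i=1/(2jH_q)$ for $i\in B_v$, and $x_e^i=0$ otherwise. If $s$ is a leaf and $i\in B_s$, then $\sum_{e\in P_{rs}}x_e^i=\frac12$. So $x$ is feasible and $z^*\le c/(2H_q)$.

Suppose that a packing $F$ has cost less than $c$. Call $i$ *uncut at $v$* if $F_i$ misses $P_{rv}$. In any branch, descend while maintaining that, at the current node $v$, all of $B_v$ is uncut at the parent of $v$. This holds at the top of the branch. The edge above $v$ has load less than $c$, so more than $|B_v|-c$ indices of $B_v$ are uncut at $v$. If $v$ is not a leaf, we can therefore move to a child whose set contains only such indices.

We end at a leaf $s$ with some $i\in B_s$ uncut at $s$. Two of the $k+1$ branches yield the same index $i$, and $F_i$ fails to separate their two leaves, a contradiction. Thus every packing costs at least $c$, and the ratio is at least $\min\{c,2H_q\}=(2-o(1))\ln k$. ∎

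## References

[1] M. Adler, P. Berenbrink, T. Friedetzky, L. A. Goldberg, P. Goldberg, and M. Paterson. A proportionate fair scheduling rule with good worst-case performance. In *Proceedings of the 15th SPAA*, 2003.

[2] S. Barman and S. Chawla. Packing multiway cuts in capacitated graphs. In *Proceedings of the 20th SODA*, 2009. arXiv:0810.0674.

[3] M. A. Bender, M. Farach-Colton, and W. Kuszmaul. Achieving optimal backlog in multi-processor cup games. In *Proceedings of the 51st STOC*, 2019. arXiv:1904.02861.

[4] P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. In *Proceedings of the 19th STOC*, 1987.

[6] W. Kuszmaul. Achieving optimal backlog in the vanilla multi-processor cup game. In *Proceedings of the 31st SODA*, 2020. arXiv:1910.13533.

[7] Y. Rabani, L. J. Schulman, and C. Swamy. Approximation algorithms for labeling hierarchical taxonomies. In *Proceedings of the 19th SODA*, 2008.
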